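# Graph Cuts for Potentials that Count Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A Robust $P^n$ potential sees only how many variables of its clique take each label. With two labels, every submodular potential of this kind can be minimized by graph cuts. We ask whether this survives with more labels: if a potential depends only on label counts and all its expansion moves are submodular, is every move an st-mincut problem? We prove that the answer is yes for three labels and no for four. For potentials that share an exchange property of the Robust $P^n$ model, it is yes for four labels and no for five. Our graphs have polynomial size, and grow linearly with the clique when the potential has a fixed number of linear pieces. The main tool is a graph of asymptotically optimal size for an arbitrary submodular function of three ordered multi-label variables. We also show that extending two-label costs to a solvable three-label potential is equivalent to Horn's eigenvalue problem, and we generalize the Robust $P^n$ model to a family that is solvable for any number of labels.

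## 1. Introduction

Potentials on large cliques are useful only if they can be described and minimized without listing the labellings of the clique. A natural way to obtain a short description is to let the cost depend only on the number of variables taking each label. The $P^n$ Potts model [12] has this form, as does the Robust $P^n$ model of Kohli, Ladický and Torr [13]. Those authors showed that two auxiliary variables turn each swap or expansion move of their model into an st-mincut problem. They also observed that sums of their potentials produce concave costs.

Their result says more than that the moves are submodular. Some submodular functions have no graph representation, however many auxiliary variables are allowed [23]. With two labels, counting closes this gap: a submodular function of one count is concave, and so has a graph [13, 22]. In this paper we ask *for how many labels counting closes the gap*.

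There is reason to expect failure at once. An expansion move with three labels is a function of two counts, and the counterexample of [23] is itself a submodular function of two counts. However, the expansion algorithm needs submodular moves for every expanded label, and these requirements interact. Our results are as follows.

| Class of label count potentials | Every member is solvable by graph cuts |
|---|---|
| All those with submodular expansion moves | exactly when there are at most 3 labels |
| Exchange potentials (section 3.1) | exactly when there are at most 4 labels |
| Flow potentials (section 3.2) | for any number of labels |

The constructions attach a *price* to each label. Since the counts have a fixed sum, only differences of prices matter, and the price of the expanded label can be set to zero. With four labels, three prices remain. To handle them we prove that every submodular function of three ordered variables has a graph representation. This extends both the theorem for three binary variables [1, 14] and the theorem for two ordered variables [9, 20].

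**Outline of the Paper** Section 2 fixes notation and reviews earlier work. Section 3 defines the three classes of potentials. Section 4 gives the graph constructions and the connection with Horn's problem. Section 5 shows that the bounds on the number of labels are sharp. All five theorems are proved in the appendix.

## 2. Energy Minimization

We consider energies that are sums of clique potentials over the label set $\mathcal L=\{1,\dots,k\}$, where $k\ge2$. Graphs built for separate terms can be superimposed, so we study one potential $\psi(\mathbf x)$ on $n\ge2$ variables. We write $e_a$ for the unit vector of label $a$, $z^+$ for $\max\{z,0\}$, and $[\cdot]$ for the indicator of a statement.

### 2.1. Expansion and Swap Moves

The algorithms of Boykov *et al.* [2] improve a current labelling $\mathbf x$ by moves encoded as binary vectors $\mathbf t$. In an $\alpha$-expansion, variable $i$ takes label $\alpha$ if $t_i=0$ and keeps $x_i$ if $t_i=1$. In an $\alpha\beta$-swap, the variables labelled $\alpha$ or $\beta$ choose between these two labels and the others stay fixed. The *move energy* $\psi^m(\mathbf t)$ is the value of $\psi$ after the move.

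### 2.2. Related Work

The two-label case is well understood. Gould [7] represents concave lower envelopes using ordered auxiliary variables, and Veldt *et al.* [22] show that cardinality-based hypergraph cut functions reduce to graph cuts precisely when they are submodular.

For more labels, earlier work treats particular families. Fix *et al.* [6] prove that expansion moves are submodular for sums of one submodular term per label. Delong *et al.* [4] give exact graphs for costs charged to subsets of labels. Ladický *et al.* [15] allow more general costs on the set of labels in use, but their expansion moves minimize an upper bound. Kohli and Kumar [11] turn general lower envelopes into pairwise multi-label energies, which need not have submodular moves. Russell *et al.* [19] let the auxiliary variable of a Robust $P^n$ term range over three ordered states during an expansion. Our prices extend that device.

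Ramalingam *et al.* [17] rewrite higher order multi-label terms as polynomials in binary variables and obtain graphs for special classes. Their transformation is reported to lose submodularity from order four [18]. Even at order three, threshold encoding followed by the cubic reduction of [1] does not cover all submodular functions (Example 3). We know of no earlier proof of Theorem 1 in full generality.

We use the theory of M-concave functions [16] and the hives of Knutson and Tao [10]. The link between hives and discrete concavity is known [3]. Our second threshold has a parallel in matroid theory, where matroids with three classes of interchangeable elements are linearly representable and the Vámos matroid, with four, is not [5].

### 2.3. Submodular and Representable Functions

A function on a product of ordered sets is *submodular* if $f(u\wedge v)+f(u\vee v)\le f(u)+f(v)$. Equivalently, all its mixed second differences in two distinct variables are non-positive.

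A function of binary variables is *representable* if $f(\mathbf t)=\min_{\mathbf y}q(\mathbf t,\mathbf y)$, where $\mathbf y$ is binary and $q$ is a quadratic polynomial with non-positive quadratic coefficients. Minimizing such a $q$ is an st-mincut problem [14]. The *size* of the representation is the number of monomials of $q$. Representable functions are submodular, and remain representable when variables are identified. A constraint $y\le y'$ may be imposed by adding $\Lambda y(1-y')$ with $\Lambda$ large.

An ordered variable $u\in\{0,\dots,A\}$ is encoded by its threshold bits $[u\ge i]$, as in [9]. Any function of $u$ alone is affine in these bits. A function of ordered variables is representable if the equation $f=\min_{\mathbf y} q$ holds on all valid encodings.

We call a potential *solvable* if all its expansion and swap move energies are representable. Our negative results rest on the following theorem.

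**Fact 1** (Živný, Cohen and Jeavons [23, section 3.3]). *Let $\zeta:\{0,1\}^4\to\mathbb R$ equal $-1$ at $0000$ and $1111$, $+1$ at $0011$, and $0$ elsewhere. Then $\zeta$ is submodular but not representable.*

## 3. Label Count Potentials

The *histogram* $h(\mathbf x)$ has entries $h_a=|\{i:x_i=a\}|$. It lies in $\Delta_n=\{h\in\mathbb Z_{\ge0}^k:\sum_ah_a=n\}$. A *count potential* is one of the form $\psi(\mathbf x)=F(h(\mathbf x))$. For $m\in\Delta_{n-2}$ we abbreviate $F(m+e_a+e_b)$ to $F_m(ab)$.

Consider two variables with current labels $a$ and $b$ in an $\alpha$-expansion, and fix the moves of the others so that they have histogram $m$. Submodularity in these two variables is the inequality

$$F_m(\alpha\alpha)+F_m(ab)\le F_m(\alpha a)+F_m(\alpha b).\tag{1}$$

Every choice of $m,\alpha,a,b$ occurs, including $a=b$. Thus all expansion moves are submodular if and only if (1) always holds.

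**Example 1.** The Robust $P^n$ model [13] is
$$F(h)=\min\Big\{\min_a\big((n-h_a)\theta_a+\gamma_a\big),\ \gamma_{\max}\Big\},$$
where $\theta_a=(\gamma_{\max}-\gamma_a)/Q\ge0$ and $2Q<n$. At most one count can exceed $n-Q$, so

$$F(h)=\gamma_{\max}-\sum_a\theta_a\,(h_a-n+Q)^+.\tag{2}$$

The model is therefore *separable*: it is a sum of functions of single counts. These functions are concave.

The restriction to half the clique is essentially forced. Let $F(h)=\mathcal F(n-\max_ah_a)$ with $\mathcal F$ concave and non-decreasing, and let $k\ge3$, $n\ge8$ and $j=\lfloor n/2\rfloor$. Taking $m=(j-1,j-1,n-2j,0,\dots,0)$ and $(a,b,\alpha)=(1,2,3)$ in (1) gives $\mathcal F(n-j+1)\le\mathcal F(n-j)$. So $\mathcal F$ must be constant from $\lceil n/2\rceil$ onwards.

### 3.1. Exchange Potentials

We call $F$ an *exchange potential* if, for all $m$ and all labels $a,b,c,d$,

$$F_m(ab)+F_m(cd)\le\max\{F_m(ac)+F_m(bd),\ F_m(ad)+F_m(bc)\}.\tag{3}$$

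Setting $c=d=\alpha$ gives (1). If $\{a,b\}$ meets $\{c,d\}$, then (3) is trivial, because one of the sums on the right equals the left side. Only disjoint pairs need checking, and this has two consequences.

* Sums of concave functions of single counts, such as (2), are exchange potentials. For these, $F_m(ab)=\text{const}+\delta_a+\delta_b-\kappa_a[a=b]$ with $\kappa_a\ge0$, and for disjoint pairs the $\kappa$ terms occur only on the left of (3).
* For $k\le3$, conditions (1) and (3) are equivalent, since one of two disjoint pairs must then repeat a label.

Inequality (3) is the local exchange axiom for M-concave functions. We need the following standard consequence.

**Fact 2** (Murota [16, chapters 6 and 8]). *Let $F:\Delta_n\to\mathbb R$ satisfy (3). Then*
$$\Phi(p)=\max_{h\in\Delta_n}\ F(h)+\langle p,h\rangle\tag{4}$$
*is submodular on $\mathbb R^k$, and every $h\in\Delta_n$ attains the maximum for some $p$.*

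We say that $F$ *has $R$ pieces* if it is the minimum of $R$ affine functions on $\Delta_n$. The Robust $P^n$ model has $k+1$ pieces. By Fact 2, every exchange potential has at most $|\Delta_n|$ pieces, which can be found by linear programming.

### 3.2. Flow Potentials

Take a network with nodes $\mathcal N\supset\mathcal L$, arcs $\mathcal A$, capacities $\kappa_{uv}\ge0$ and a sink $z\notin\mathcal L$. Its *flow potential* $F(h)$ is the maximum flow into $z$ when each label $a$ can supply up to $h_a$ units. The truncation $\min\{F,\Gamma\}$ is again a flow potential: join $z$ to a new sink by an arc of capacity $\Gamma$.

**Example 2.** Join each label to a hub with capacity $Q$, and the hub to the sink with capacity $\Gamma$. Then
$$F(h)=\min\Big\{\Gamma,\ \sum_a\min\{h_a,Q\}\Big\}=\min\Big\{\Gamma,\ \min_{S\subseteq\mathcal L}\Big(Q|S|+\sum_{a\notin S}h_a\Big)\Big\}.$$
The clique pays $Q$ for each object it contains and $1$ for each outlier, up to a ceiling $\Gamma$. For $\Gamma=2Q<n$ this equals $Q+\min\{n-\max_ah_a,Q\}$, a Robust $P^n$ potential. Larger ceilings model segments that may straddle several objects.

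## 4. Transforming the Move Energies

We now construct the graphs. The constructions also cover variables with positive integer weights, since a variable of weight $w$ behaves as $w$ identified copies.

### 4.1. Swap Moves

With $a=b=\beta$, inequality (1) says that $F$ is concave in the direction $e_\alpha-e_\beta$. A swap energy is therefore a concave function of $\sum_it_i$. Up to an affine term, it is a non-negative combination of the functions
$$\min\Big\{\sum_it_i,\ Q\Big\}=\min_{y\in\{0,1\}}\ Qy+(1-y)\sum_it_i.$$
Hence (1) makes all swap moves representable, for every $k$. This is the argument of [13].

### 4.2. Functions of Three Ordered Variables

Let $f(u,v,w)$ be submodular on $\{0,\dots,A\}\times\{0,\dots,B\}\times\{0,\dots,C\}$, and let $\Omega$ be the product of the first two sets. For $0\le r\le C$, define weights $\nu_r$ on $\Omega$ by

$$\sum_{i\le u,\ j\le v}\nu_r(i,j)=K(1+u+v)-f(u,v,r).\tag{5}$$

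Submodularity gives $\nu_r(i,j)\ge0$ for $i,j\ge1$. We choose $K$ large enough that the remaining weights are non-negative too, and write $\nu_r(D)$ for the total weight of $D\subseteq\Omega$.

Our graph is a three-dimensional grid of binary variables $y_{ijr}$, with $(i,j)\in\Omega$ and $0\le r\le C+1$. Wherever the indices are in range, we impose

$$\begin{gathered}y_{ijr}\le y_{i-1,j,r},\qquad y_{ijr}\le y_{i,j-1,r},\qquad [w\ge r]\le y_{ABr},\\ y_{i,0,C+1}\le[u\ge i],\qquad y_{0,j,C+1}\le[v\ge j].\end{gathered}\tag{6}$$

**Theorem 1.** *Every real-valued submodular function of three ordered variables has a representation of size linear in the number of entries of its table. Explicitly, with $\mathbf y$ subject to (6),*

$$f(u,v,w)=K(1+u+v)-\nu_w(\Omega)+\min_{\mathbf y}\sum_{r=0}^{C}\sum_{(i,j)\in\Omega}\nu_r(i,j)\,y_{ijr}(1-y_{i,j,r+1}).\tag{7}$$

*Proof.* See the appendix. □

Consequently, any sum of submodular multi-label terms of order at most three can be minimized exactly by one st-mincut of size linear in the input tables.

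The size is optimal up to a constant factor. Once the monomials and the minimizing auxiliary values are fixed, the table depends linearly on the coefficients. The submodular tables form a full-dimensional cone, so almost all of them need as many monomials as they have entries.

**Example 3.** The function $f=-uv[w=1]-w(u+v)$ is submodular for $u,v\in\{0,1\}$ and $w\in\{0,1,2\}$. In the threshold bits of $w$ it reads $-uv(w_1-w_2)-(w_1+w_2)(u+v)$. At $(w_1,w_2)=(0,1)$, its mixed difference in $u,v$ is $+1$. Any other cubic with the same values on valid encodings differs by $(1-w_1)w_2$ times an affine function of $u,v$, and has the same defect. Thus no submodular cubic in these bits encodes $f$.

### 4.3. Expansion Moves with Few Labels

**Theorem 2.** *Suppose that either $k\le3$ and $F$ satisfies (1), or $k=4$ and $F$ is an exchange potential. Then $F$ is solvable. If $F$ has $R$ pieces, each $\alpha$-expansion energy can be written as*

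$$\psi^m(\mathbf t)=\min_{p\in G}\ \Phi(p)-\sum_it_i\,p_{x_i},\tag{8}$$

*where $G=\prod_aG_a$, $|G_a|\le R$ and $G_\alpha=\{0\}$. This energy has a representation of size $O(Rn+R^{k-1})$.*

*Proof.* See the appendix. □

The three-label class is much larger than the one generated by the Robust $P^n$ model. It has dimension $(n+1)(n+2)/2$, since $-\sum_ah_a^2$ satisfies every non-trivial instance of (1) strictly. Separable potentials span at most $3(n+1)$ dimensions. Robust $P^n$ terms on subcliques, or the per-label terms of [6], give no further count potentials, because averaging them over all permutations of the variables yields a separable function.

### 4.4. From Two Labels to Three

Suppose we prescribe a cost for mixing each pair of labels. For $n=2$, with zero cost on constant labellings, expansion moves require the triangle inequality. We can now identify the corresponding requirement for larger cliques.

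For $k=3$, the functions on $\Delta_n$ satisfying (1) are the *hives*. Their three sides are $g_{ab}(j)=F((n-j)e_a+je_b)$, for $ab\in\{12,23,31\}$.

**Fact 3** (Knutson and Tao [10]; see [21, section 1.2] for this form). *Three non-increasing real sequences of length $n$ are the successive differences of the sides of a hive if and only if they are the spectra of Hermitian matrices with sum zero.*

**Corollary.** *Let $g_{12},g_{23},g_{31}$ be concave on $\{0,\dots,n\}$, with $g_{ab}(n)=g_{bc}(0)$ cyclically. The following are equivalent.*

1. *Some solvable three-label potential charges $g_{ab}(j)$ whenever $j$ variables take label $b$ and the rest take label $a$.*
2. *There are $n\times n$ Hermitian matrices with $M_{12}+M_{23}+M_{31}=0$, where $M_{ab}$ has eigenvalues $g_{ab}(j)-g_{ab}(j-1)$ for $1\le j\le n$.*

*Proof.* Average a potential as in 1 over all permutations of its variables. This preserves the prescribed costs and the submodularity of expansion moves, so it gives a hive, and Fact 3 gives 2. Conversely, Fact 3 supplies a hive with the required differences. After adding a constant it has the required sides, and it is solvable by Theorem 2. □

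**Example 4.** Give each pair of labels its own truncation, $g_{ab}(j)=\min\{j,n-j,Q_{ab}\}$, with integers $0\le Q_{ab}\le n/2$. A solvable extension exists exactly when the $Q_{ab}$ satisfy the triangle inequality.

Indeed, the non-zero eigenvalues of $M_{ab}$ are $\pm1$, each with multiplicity $Q_{ab}$, so necessity follows from subadditivity of rank. For sufficiency, sort the truncations as $Q\ge Q'\ge Q''$ and build the matrices from $2\times2$ diagonal blocks. Use $Q'+Q''-Q$ copies of three reflections with sum zero, $Q-Q''$ copies of $(J,-J,0)$ and $Q-Q'$ copies of $(J,0,-J)$, where $J=\mathrm{diag}(1,-1)$. These occupy $2Q\le n$ dimensions, and the rest is filled with zeros.

### 4.5. Expansion Moves for Flow Potentials

Here we use two binary variables $y_v,y'_v$ for each network node, subject to

$$y_\alpha=y_z=0,\qquad y'_\alpha=1,\qquad y_v\le y'_z\le y'_v\quad(v\in\mathcal N).\tag{9}$$

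**Theorem 3.** *Every flow potential is solvable, for every $k$. Its $\alpha$-expansion energy is the minimum, subject to (9), of*

$$n\,y'_z+\sum_{uv\in\mathcal A}\kappa_{uv}\big(y_u(1-y_v)+y'_u(1-y'_v)\big)+\sum_it_i\,(1-y_{x_i}-y'_{x_i}).\tag{10}$$

*This representation has size $O(n+|\mathcal N|+|\mathcal A|)$.*

*Proof.* See the appendix. □

## 5. Limits on the Number of Labels

Neither bound in Theorem 2 can be raised. The first fails for a potential with only five pieces.

**Theorem 4.** *For $k\ge4$ and $n\ge6$, all expansion moves of*

$$F(h)=-\max\{0,\ h_1-1,\ h_1+h_2-2,\ h_1+h_3-2,\ 2h_1+h_2+h_3-4\}\tag{11}$$

*are submodular, but $F$ is not solvable.*

For the second bound, let $I=\{1,2,3,4\}$ and $\rho(S)=\zeta(S)+1+|S|$ for $S\subseteq I$, identifying sets with their indicator vectors. This is the Vámos polymatroid. It is $0$ on the empty set, $2$ on singletons, $3$ on pairs other than $\{3,4\}$, and $4$ on all other sets.

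**Theorem 5.** *For $k\ge5$ and $n\ge8$, the function*

$$F(h)=\min_{S\subseteq I}\ \rho(S)+\sum_{a\in I\setminus S}h_a\tag{12}$$

*is an exchange potential, but is not solvable.*

These theorems exclude exact graphs of any size. They are not hardness results, since the moves can still be computed by general submodular minimization.

## 6. Discussion and Conclusion

We have determined when dependence on label counts guarantees that submodular moves are graph cuts. Counting alone suffices up to three labels. Together with the exchange property it suffices up to four, and for flow potentials there is no limit. In each case the construction fixes the price of the expanded label and treats the other prices as ordered auxiliary variables.

Our results concern optimal moves, and do not make the expansion algorithm globally optimal. We have not evaluated the graphs experimentally, and those of Theorem 2 are large when the potential has many pieces. It remains open to characterize which individual four-label potentials are solvable.

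## References

[1] A. Billionnet and M. Minoux. Maximizing a supermodular pseudoboolean function: a polynomial algorithm for supermodular cubic functions. *Discrete Applied Mathematics*, 12, 1985.

[2] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *PAMI*, 23(11), 2001.

[3] V. Danilov and G. Koshevoy. Discrete convexity and Hermitian matrices. *Proc. Steklov Inst. Math.*, 241, 2003.

[4] A. Delong, A. Osokin, H. Isack, and Y. Boykov. Fast approximate energy minimization with label costs. *IJCV*, 96(1), 2012.

[5] O. Farràs, J. Martí-Farré, and C. Padró. Ideal multipartite secret sharing schemes. *Journal of Cryptology*, 25, 2012.

[6] A. Fix, T. Joachims, S. Park, and R. Zabih. Structured learning of sum-of-submodular higher order energy functions. In *ICCV*, 2013.

[7] S. Gould. Max-margin learning for lower linear envelope potentials in binary Markov random fields. In *ICML*, 2011.

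[8] T. Helgason. Aspects of the theory of hypermatroids. In *Hypergraph Seminar*, Springer, 1974.

[9] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *PAMI*, 25(10), 2003.

[10] A. Knutson and T. Tao. The honeycomb model of $GL_n(\mathbb C)$ tensor products I: proof of the saturation conjecture. *J. Amer. Math. Soc.*, 12, 1999.

[11] P. Kohli and M. P. Kumar. Energy minimization for linear envelope MRFs. In *CVPR*, 2010.

[12] P. Kohli, M. P. Kumar, and P. Torr. $P^3$ and beyond: solving energies with higher order cliques. In *CVPR*, 2007.

[13] P. Kohli, L. Ladický, and P. Torr. Graph cuts for minimizing robust higher order potentials. Technical report, 2008.

[14] V. Kolmogorov and R. Zabih. What energy functions can be minimized via graph cuts? *PAMI*, 26(2), 2004.

[15] L. Ladický, C. Russell, P. Kohli, and P. Torr. Graph cut based inference with co-occurrence statistics. In *ECCV*, 2010.

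[16] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[17] S. Ramalingam, P. Kohli, K. Alahari, and P. Torr. Exact inference in multi-label CRFs with higher order cliques. In *CVPR*, 2008.

[18] S. Ramalingam, C. Russell, L. Ladický, and P. Torr. Efficient minimization of higher order submodular functions using monotonic Boolean functions. arXiv:1109.2304.

[19] C. Russell, L. Ladický, P. Kohli, and P. Torr. Exact and approximate inference in associative hierarchical networks using graph cuts. In *UAI*, 2010.

[20] D. Schlesinger and B. Flach. Transforming an arbitrary minsum problem into a binary one. Technical Report TUD-FI06-01, Dresden University of Technology, 2006.

[21] D. Speyer. Horn's problem, Vinnikov curves, and the hive cone. *Duke Math. J.*, 127, 2005. arXiv:math/0311428.

[22] N. Veldt, A. Benson, and J. Kleinberg. Hypergraph cuts with general splitting functions. *SIAM Review*, 64(3), 2022.

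[23] S. Živný, D. Cohen, and P. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157(15), 2009. arXiv:0811.1885.

## Appendix

**Theorem 1** Equation (7), subject to (6), is a representation of $f$ of linear size.

*Proof.* The weights $\nu_r$ are non-negative, and the terms outside the minimum are unary. Thus (6) and (7) have the required form, with $O((A+1)(B+1)(C+1))$ monomials.

Fix $(u,v,w)$ and let $\Pi=\{0,\dots,u\}\times\{0,\dots,v\}$. Put $D_r=\{(i,j):y_{ijr}=1\}$. The constraints (6) say precisely that each $D_r$ is downward closed, that $D_r=\Omega$ for $r\le w$, and that $D_{C+1}\subseteq\Pi$. By (5), it suffices to prove

$$\min\ \sum_{r=0}^C\nu_r(D_r\setminus D_{r+1})=\nu_w(\Omega\setminus\Pi).\tag{13}$$

Taking $D_r=\Pi$ for all $r>w$ attains the right side.

For the lower bound, we first claim that every downward closed $D\subseteq\Omega$ satisfies

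$$\nu_r(D\setminus\Pi)\le\nu_{r+1}(D\setminus\Pi)\qquad(0\le r<C).\tag{14}$$

The points of $D\setminus\Pi$ with first coordinate greater than $u$ split into columns $\{i\}\times\{0,\dots,j\}$ with $i>u$. The other points split into rows $\{0,\dots,i\}\times\{j\}$ with $i\le u$ and $j>v$. By (5), such a column and such a row have respective weights
$$K+f(i-1,j,r)-f(i,j,r)\qquad\text{and}\qquad K+f(i,j-1,r)-f(i,j,r).$$
Both are non-decreasing in $r$ by submodularity. This proves (14).

Now let $\phi_r=\nu_r(D_r\setminus\Pi)$ for $r\le C$, and let $\phi_{C+1}=0$. Since
$$D_r\setminus\Pi\subseteq(D_r\setminus D_{r+1})\cup(D_{r+1}\setminus\Pi)$$
and $\nu_r\ge0$, we have
$$\nu_r(D_r\setminus D_{r+1})\ \ge\ \phi_r-\nu_r(D_{r+1}\setminus\Pi)\ \ge\ \phi_r-\phi_{r+1}.$$
The last step uses (14) when $r<C$, and $D_{C+1}\subseteq\Pi$ when $r=C$. Summing over $w\le r\le C$ gives the lower bound $\phi_w=\nu_w(\Omega\setminus\Pi)$. This proves (13). □

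**Theorem 2** If $k\le3$ and (1) holds, or $k=4$ and (3) holds, then $F$ is solvable, with expansion graphs of size $O(Rn+R^{k-1})$.

*Proof.* By section 3.1, both (1) and (3) hold in either case. Section 4.1 handles the swap moves.

Fix $\alpha$ and write $F(h)=\min_{1\le j\le R}\big(\lambda_j-\langle p^j,h\rangle\big)$. Because $\sum_ah_a=n$, we can subtract $p^j_\alpha$ from every coordinate of $p^j$ and compensate in $\lambda_j$. We may therefore assume $p^j_\alpha=0$. Let $G_a=\{p^1_a,\dots,p^R_a\}$.

By (4), $\Phi(p)-\langle p,h\rangle\ge F(h)$ for every $p$. Each piece is at least $F$ on $\Delta_n$, so $\Phi(p^j)\le\lambda_j$. Since every $p^j$ lies in $G$, it follows that
$$F(h)=\min_{p\in G}\ \Phi(p)-\langle p,h\rangle.$$
After the move $\mathbf t$, variable $i$ contributes $p_{x_i}$ to $\langle p,h\rangle$ if $t_i=1$, and $p_\alpha=0$ otherwise. This proves (8).

By Fact 2, the restriction of $\Phi$ to $G$ is a submodular function of $k-1\le3$ ordered variables, each with at most $R$ values. Theorem 1, with one-valued variables added if necessary, represents it with size $O(R^{k-1})$.

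Finally, if $G_a=\{\pi_0<\pi_1<\cdots\}$, then
$$-t_ip_a=-\pi_0t_i-\sum_{l\ge1}(\pi_l-\pi_{l-1})\,t_i\,[p_a\ge\pi_l].$$
This has at most $R$ monomials, and its quadratic coefficients are negative. We take the threshold bits of the prices as further auxiliary variables, constrained to be non-increasing in $l$. The result is a representation of (8) of the stated size. □

**Theorem 3** Every flow potential is solvable, with expansion energy given by (9) and (10).

*Proof.* By the max-flow min-cut theorem,
$$F(h)=\min_{\sigma\in\{0,1\}^{\mathcal N},\ \sigma_z=0}\ \sum_{uv\in\mathcal A}\kappa_{uv}(\sigma_u-\sigma_v)^++\sum_ah_a(1-\sigma_a).$$
Substitute $p_v=\sigma_v-\sigma_\alpha$, so that $\sigma_v=p_v-p_z$. This is a bijection onto the vectors $p\in\{-1,0,1\}^{\mathcal N}$ with $p_\alpha=0$ and $p_z\le p_v\le p_z+1$ for all $v$. For the histogram after the move $\mathbf t$, the objective becomes
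$$\sum_{uv\in\mathcal A}\kappa_{uv}(p_u-p_v)^++n(1+p_z)-\sum_it_ip_{x_i}.$$

Put $y_v=[p_v\ge1]$ and $y'_v=[p_v\ge0]$. Either $p_z=-1$ and all prices lie in $\{-1,0\}$, or $p_z=0$ and all prices lie in $\{0,1\}$. Together with $p_\alpha=0$, these alternatives are exactly the constraints (9). Moreover,
$$p_v=y_v+y'_v-1,\qquad(p_u-p_v)^+=y_u(1-y_v)+y'_u(1-y'_v).$$
Substitution gives (10), whose quadratic coefficients are non-positive.

All expansion energies are thus representable, and hence submodular. So (1) holds, and section 4.1 handles the swap moves. □

**Theorem 4** The potential (11) satisfies (1) but is not solvable.

*Proof.* Let $\ell_0,\dots,\ell_4$ be the affine functions in (11), in order, and let $H=\max_j\ell_j$ on $\mathbb R^k$. Their gradients are
$$0,\qquad e_1,\qquad e_1+e_2,\qquad e_1+e_3,\qquad 2e_1+e_2+e_3.$$
Except for the pairs $\{\ell_0,\ell_4\}$ and $\{\ell_2,\ell_3\}$, any two gradients differ by plus or minus a $0/1$ vector. Since $\ell_0+\ell_4=\ell_2+\ell_3$, both members of an exceptional pair can attain the maximum only where all four do. Such points lie in the affine subspace $Z=\{\ell_2=\ell_3=0\}$, which has codimension two.

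Inequality (1) is trivial if $\alpha\in\{a,b\}$. Otherwise put $\xi=e_a-e_\alpha$ and $\eta=e_b-e_\alpha$. We must show that

$$H(s+\xi+\eta)-H(s+\xi)\ge H(s+\eta)-H(s)\tag{15}$$

at $s=m+2e_\alpha$. We prove it for all $s\in\mathbb R^k$.

For almost every $s$, the segment from $s$ to $s+\eta$ misses $Z$, and the five functions take distinct values at each endpoint. Along such a segment the maximizing function changes finitely often. At each change the gradient jumps by a vector $\delta$ with $\langle\delta,\eta\rangle>0$. As the segment misses $Z$, the coordinates of $\delta$ take at most two values. Because $\delta_b>\delta_\alpha$, the coordinate $\delta_\alpha$ is the smaller value. Hence $\langle\delta,\xi\rangle=\delta_a-\delta_\alpha\ge0$.

It follows that the continuous piecewise affine function $s\mapsto H(s+\eta)-H(s)$ has a non-negative derivative in direction $\xi$ almost everywhere. It is therefore non-decreasing in that direction, which is (15).

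Now take a labelling with two variables for each of the labels $1,2,3$, and label $4$ on all others. Expand $\alpha=4$. Call the move variables of label $1$ $t_1$ and $t_2$. Identify those of label $2$ as $t_3$, and those of label $3$ as $t_4$.

If $t_3=t_4=0$, the maximum in (11) is $t_1t_2$. If exactly one of $t_3,t_4$ equals $1$, it is $t_1+t_2$. If both equal $1$, it is $2(t_1+t_2)$. The resulting energy is
$$-(t_1+t_2)(t_3+t_4)-t_1t_2(1-t_3)(1-t_4)\ =\ \zeta(\mathbf t)+1-\sum_{i=1}^4t_i.$$
A representation of the move would thus give one of $\zeta$, contrary to Fact 1. □

**Theorem 5** The potential (12) satisfies (3) but is not solvable.

*Proof.* We use the standard construction of a matroid from a polymatroid [8]. Take a ground set with $n+2$ elements of each label. For a subset $X$, let $r(X)$ be the right side of (12) evaluated at the histogram of $X$. Then $r(\emptyset)=0$, and adding an element raises $r$ by $0$ or $1$. The expression being minimized is jointly submodular in $(X,S)$, so $r$ is submodular. Hence $r$ is the rank function of a matroid.

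To check (3), contract a set with histogram $m$ and choose four further distinct elements with labels $a,b,c,d$. We denote these elements by the same letters. In the contracted matroid the rank of a pair is the sum of the ranks of its elements, less $1$ if they are parallel. Writing $\pi$ for the indicator of being parallel, (3) becomes
$$\pi(ab)+\pi(cd)\ge\min\{\pi(ac)+\pi(bd),\ \pi(ad)+\pi(bc)\}.$$
If the right side is $1$, choose a parallel pair from each of its two sums. These pairs share an element, so transitivity makes $ab$ or $cd$ parallel. If the right side is $2$, all four elements are parallel. Thus (3) holds.

Now take two variables for each label in $I$, and label $5$ on all others. Expand $\alpha=5$ and identify the two move variables of each label in $I$. If $T\subseteq I$ is the set of labels retained, the energy is
$$\min_{S\subseteq I}\ \rho(S)+2|T\setminus S|=\rho(T).$$
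Indeed, $S=T$ attains this value, and $\rho(T)\le\rho(S\cup T)\le\rho(S)+2|T\setminus S|$ for every $S$. Since $\rho$ differs from $\zeta$ by an affine function, Fact 1 shows that the move is not representable. □
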